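# A sharp lower bound for gradient filtering with preassigned coefficients in identification algorithms

Claude

*Autonomous unpublished manuscript*

This paper determines how far a linear filter of past stochastic gradients can reduce the cumulative squared error of an identification algorithm. The filter may vary in time and have unlimited memory. Its coefficients are fixed in advance, and its cumulative noise-free error in $N$ steps must be $N^{o(1)}$, uniformly over covariance eigenvalues in $[m,M]$. For bounded regressors with constant conditional covariance, an eigenvalue $\lambda$ is proved to contribute at least $(\Gamma(\lambda/m)-o(1))\log N$ to the normalized error. The function $\Gamma$ is explicit, and $\Gamma(\kappa)$ grows like $0.421\sqrt\kappa$. For bounded signals, filters of finite order come arbitrarily close to this constant at any one prescribed eigenvalue. For the two algorithms analysed by Gondzio, under his stepsize conditions, the best constant grows like $\kappa/4$.

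## 1. Introduction

Gondzio [4] studied two algorithms for estimating the parameter vector $\hat\theta$ of a system $y(k)=\hat\theta^T\psi(k)+e(k)$. Both use the negative stochastic gradient

$$\eta(k+1)=\psi(k+1)\big(y(k+1)-\theta^T(k)\psi(k+1)\big).$$

The first applies it directly,

$$(*)\qquad \theta(k+1)=\theta(k)+\tau(k)\eta(k+1),$$

and the second passes it through a filter, with $\alpha>0$ and $d(0)=0$,

$$(**)\qquad \theta(k+1)=\theta(k)+\tau(k)d(k),\qquad d(k+1)=d(k)+\alpha\tau(k)\big(\eta(k+1)-d(k)\big).$$

The stepsize conditions of [4] imply

$$\tau(k)\downarrow0,\qquad \sum_k\tau(k)=\infty,\qquad \sup_k\big(1/\tau(k+1)-1/\tau(k)\big)<\infty. \tag{1}$$

The algorithms are compared there by the sum of squares of the errors $\tilde\theta(k)=\theta(k)-\hat\theta$. Filtering reduced this sum in simulations, but the question of choosing a helpful filter in advance was left open.

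We ask how much any linear filter chosen in advance can achieve. Consider all algorithms

$$\theta(k)=\theta(0)+\sum_{j=0}^{k-1}K(k,j)\,\eta(j+1),\qquad 0\le k<N, \tag{2}$$

with deterministic real coefficients, which may depend on $N$. They form a strictly lower triangular $N\times N$ matrix $K$. Let $G$ be the covariance matrix of $\psi$ and $\sigma^2$ the variance of $e$. We weight the index of [4] by $G$:

$$R_N=\sigma^{-2}\sum_{k=0}^{N-1}E\{\tilde\theta^T(k)\,G\,\tilde\theta(k)\}.$$

The designer knows only that the eigenvalues $\lambda_1,\dots,\lambda_q$ of $G$ lie in $[m,M]$, where $0<m<M$. With $\mathbf 1=(1,\dots,1)^T$, put

$$J_N(\lambda)=|(I+\lambda K)^{-1}\mathbf 1|^2,\qquad J_N^*=\max_{m\le\lambda\le M}J_N(\lambda).$$

Thus $J_N(\lambda)$ is the sum of squared errors in the noise-free scalar problem $\eta(k+1)=-\lambda\tilde\theta(k)$, $\tilde\theta(0)=1$. We call a filter *admissible* if $J_N^*=N^{o(1)}$. This is necessary for $R_N=N^{o(1)}$ to hold uniformly over the systems considered (see Section 3.2).

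Define $\Gamma(\kappa)=1$ for $1\le\kappa\le2$. For $\kappa>2$ define it through the parameter $v\in(0,\pi)$:

$$\kappa=\frac{2(v-\sin v)}{2v-3\sin v+v\cos v},\qquad \Gamma(\kappa)=\pi\,\frac{(2+\cos v)\sin v-v(1+2\cos v)}{(\sin v-v\cos v)^2}. \tag{3}$$

As $v\to0$ we have $\kappa\sim20/v^2$ and $\Gamma\sim3\pi/(5v)$, so

$$\Gamma(\kappa)\sim\frac{3\pi}{10\sqrt5}\sqrt\kappa=0.4214\ldots\sqrt\kappa .$$

For bounded regressors with constant conditional covariance, we shall prove that every algorithm (2) satisfies, for every $N$,

$$R_N\ge\sum_{i=1}^q\Gamma(\lambda_i/m)\log\frac{N}{J_N^*}-q. \tag{4}$$

No value $\Gamma(\lambda/m)$ can be increased. Under (1), the corresponding constant for $(*)$ and $(**)$ is $\kappa^2/(4(\kappa-1))$, where $\kappa=\lambda/m\ge2$. Filtering can therefore gain a factor of order $\sqrt\kappa$, while the filter in $(**)$ gains nothing for any $\alpha$.

The logarithmic growth of the cumulative error goes back to Lai and Robbins [6]. The closest lower bounds that we know are the following.

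- Ge et al. [2] treat $(*)$. They show that polynomial stepsizes lose a factor of the order of the condition number. With arbitrary stepsizes in the stable range, the same factor, up to a logarithm, is lost infinitely often.
- Mohammadi et al. [8] give bounds of the right order on the product of settling time and steady-state variance for two-step methods with constant coefficients. Van Scoy and Lessard [13] design methods for that trade-off.

Inequality (4) covers all linear filters at every horizon, and its constant is exact.

For time-invariant filters, an unknown $\lambda$ poses a gain margin problem. Tannenbaum [11] reduced such problems to analytic maps into a slit plane, and [12] applies this to optimization methods. We use the same reduction to construct filters. The lower bound needs another argument, since time-varying compensators can improve the gain margin of some plants [5]. That argument is presented in Section 2 and applied in Section 3. Section 4 treats $(*)$ and $(**)$.

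## 2. Subharmonic function method

We shall bound the Frobenius norm $\|\cdot\|_F$ of a triangular matrix from below by the integral of a subharmonic function. This step is related to Carleman's resolvent estimate [3]. The integral is then estimated by a quadrature inequality of the kind studied by Sakai [10].

Let $\kappa>2$, let $v$ be given by (3), and put

$$a=\frac{\kappa}{\kappa-1},\qquad r=\cot\frac v2,\qquad h(\omega)=\frac{\omega^2-r^2}{\omega(\omega^2+1)},\qquad I_1=\int_r^\infty\frac{\omega h(\omega)}{\omega^2+1}\,d\omega,\qquad b=\frac{\pi}{2I_1}.$$

The extremal transfer function is

$$\Phi(s)=\frac1{I_1}\int_r^\infty\frac{\omega h(\omega)}{\omega^2+s^2}\,d\omega,\qquad s\in\mathbb H=\{\operatorname{Re}s>0\}. \tag{5}$$

The next two lemmas are proved in the Appendix. We write $dA$ for area measure.

LEMMA 1. *The function $\Phi$ has the following properties.*

1° *It extends continuously to the closure of $\mathbb H$, and analytically across the imaginary axis except at $\pm ir$. Moreover $\Phi(1)=1$, and $s\Phi(s)\to b$ as $s\to\infty$.*

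2° *On $\mathbb H$ it is one-to-one and is real only for real $s$. It maps $(0,\infty)$ decreasingly onto $(0,a)$.*

3° *$\Phi(i\omega)\in[a,\infty)$ for $|\omega|\le r$, and $\operatorname{Im}\Phi(i\omega)=-bh(\omega)$ for $|\omega|\ge r$.*

4° $\displaystyle\frac1{4\pi}\int_{-\infty}^\infty|\Phi(i\omega)|^2d\omega=-b(1+r^2)\Phi'(1)=\Gamma(\kappa)$.

LEMMA 2. *Let $\kappa\ge1$, and let $U\ge0$ be continuous and subharmonic on $\mathbb C\setminus\{0\}$. If $\kappa>2$, assume that $U$ vanishes in a neighbourhood of $[a,\infty)$. Then*

$$\int_{\mathbb C}U\,dA\ge\pi\,\Gamma(\kappa)\,U(1).$$

THEOREM 1. *Let $Q$ be a real strictly lower triangular $N\times N$ matrix, and let $\Psi$ be a real $N\times q$ matrix of rank $q$. Let $0<m\le\lambda$, and suppose that the operator norm satisfies $\|(I+\mu Q)^{-1}\Psi\|^2\le J$ for all $\mu\in[m,\lambda]$. Then*

$$\|I-(I+\lambda Q)^{-1}\|_F^2\ge\Gamma(\lambda/m)\log\det(\Psi^T\Psi/J)-q.$$

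The proof has three steps:

- we perturb the matrix on the left by a matrix of rank $q$ with a variable phase,
- we average over the phase to obtain a function satisfying Lemma 2,
- we express the integral of this function through the perturbed eigenvalues.

Proof of Theorem 1. Put $\kappa=\lambda/m$ and

$$T=I-(I+\lambda Q)^{-1},\qquad X=J^{-1/2}(I+\lambda Q)^{-1}\Psi,\qquad Y=\Psi(\Psi^T\Psi)^{-1/2}.$$

Then $T$ is strictly lower triangular, $\|X\|\le1$ and $Y^TY=I$. The $q\times q$ matrix $f(\zeta)=Y^T(\zeta I-T)^{-1}X$ is analytic for $\zeta\ne0$.

For $\mu=\lambda(1-1/\zeta)$ we have $I+\mu Q=(I+\lambda Q)(I-T/\zeta)$. Hence

$$f(\zeta)=\zeta^{-1}J^{-1/2}\,Y^T(I+\mu Q)^{-1}\Psi.$$

In particular $f(1)=(\Psi^T\Psi/J)^{1/2}$. If $\kappa>2$ and $\zeta\in[a,\infty)$, then $\mu\in[m,\lambda)$, so $\|f(\zeta)\|\le1/\zeta<1$.

Let $f_1(\zeta),\dots,f_q(\zeta)$ be the eigenvalues of $f(\zeta)$, and define

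$$U(\zeta)=\frac1{2\pi}\int_0^{2\pi}\log|\det(I-e^{i\varphi}f(\zeta))|\,d\varphi=\sum_{j=1}^q\log^+|f_j(\zeta)|.$$

The two expressions agree by Jensen's formula. The second shows that $U$ is continuous and nonnegative, and that it vanishes near $[a,\infty)$ when $\kappa>2$. The first shows that $U$ is subharmonic. Since $U(1)\ge\log\det f(1)$, Lemma 2 gives

$$\int U\,dA\ge\frac\pi2\,\Gamma(\kappa)\log\det(\Psi^T\Psi/J). \tag{6}$$

Let $z_1(\varphi),\dots,z_N(\varphi)$ be the eigenvalues of $T+e^{i\varphi}XY^T$. As $\det(\zeta I-T)=\zeta^N$,

$$\det(I-e^{i\varphi}f(\zeta))=\prod_{j=1}^N\big(1-z_j(\varphi)/\zeta\big).$$

The mean of $\log|1-z/\zeta|$ over the circle $|\zeta|=\varrho$ is $\log^+(|z|/\varrho)$. Its integral over any disc centred at $0$ and containing $z$ is therefore $\pi|z|^2/2$. We apply Fubini's theorem on large discs, and then Schur's inequality $\sum_j|z_j(\varphi)|^2\le\|T+e^{i\varphi}XY^T\|_F^2$. This gives

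$$\int U\,dA=\frac14\int_0^{2\pi}\sum_j|z_j(\varphi)|^2d\varphi\le\frac\pi2\big(\|T\|_F^2+\|XY^T\|_F^2\big)\le\frac\pi2\big(\|T\|_F^2+q\big).$$

Comparison with (6) proves the theorem. ■

## 3. Analysis of the algorithms

### 3.1. The problem formulation

As in [4], the system is $y(k)=\hat\theta^T\psi(k)+e(k)$ with

$$\psi(k)=\big(-y(k-1),\dots,-y(k-n),u(k-1),\dots,u(k-l)\big)^T,\qquad q=n+l.$$

The initial outputs and $\theta(0)$ are deterministic. Let $\mathcal F_k$ be generated by $e(j)$ and $u(j-1)$ for $j\le k$. The matrix $G$ is symmetric, with eigenvalues $\lambda_i\in[m,M]$. We shall use the following conditions.

A1: The variables $e(k)$ are independent and identically distributed, with mean $0$ and variance $\sigma^2\in(0,\infty)$, and are independent of the input sequence.

A2: The sequence $\psi$ is bounded by a constant, and $E\{\psi(k+1)\psi^T(k+1)\mid\mathcal F_k\}=G$.

A3: The sequences $\psi$ and $e$ are bounded by a constant, and for some $\varrho<1$ and all $j>k$,
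$$\|E\{\psi(j)\psi^T(j)\mid\mathcal F_k\}-G\|\le\mathrm{const}\cdot\varrho^{\,j-k}.$$

Condition A3 holds for every stable system with bounded noise and a bounded, independent, identically distributed input. Indeed, $\psi$ is then the state of a stable linear system driven by bounded independent vectors. It also follows from A2 if $e$ is bounded.

Condition A2 holds for $n=0$, $l=1$, $u(k)=\pm\sqrt\lambda$, with $G=\lambda$. It also holds for $n=0$, $l=2$ and an input $\pm1$ that changes sign independently at each step with probability $p$. There $G$ has eigenvalues $2p$ and $2-2p$, while $|\psi(k)|^2=2$. Normalizing the gradient by $|\psi|^2$ therefore does not avoid the bound below.

### 3.2. The lower bound

The second part of the next theorem dispenses with A2 when $n=0$ and the input is known up to its power.

THEOREM 2. *Assume* A1.

1° *Under* A2, *every algorithm* (2) *satisfies* (4) *for every $N$. If it is admissible, then*

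$$\liminf_{N\to\infty}\frac{R_N}{\log N}\ge\sum_{i=1}^q\Gamma(\lambda_i/m).$$

2° *Let $n=0$ and $u=\sqrt\lambda\,u_0$, where $u_0$ is any deterministic sequence, with regressors $\psi_0$. Let the matrix $\Psi$ with rows $\psi_0^T(1),\dots,\psi_0^T(N)$ have rank $l$. Allow the $K(k,j)$ in* (2) *to be deterministic $l\times l$ matrices that do not depend on $\lambda$. Put $z(k)=\psi^T(k+1)\tilde\theta(k)$. Suppose that, without noise, $\sum_{k<N}z^2(k)\le J\lambda|\tilde\theta(0)|^2$ for all $\tilde\theta(0)$ and all $\lambda\in[m,M]$. Then, with noise, for each $\lambda\in[m,M]$,*

$$\sigma^{-2}\sum_{k<N}Ez^2(k)\ge\Gamma(\lambda/m)\log\det(\Psi^T\Psi/J)-l.$$

Proof of Theorem 2. For 1°, write $\eta(k+1)=-G\tilde\theta(k)+\xi(k+1)$, where

$$\xi(k+1)=\psi(k+1)e(k+1)-\big(\psi(k+1)\psi^T(k+1)-G\big)\tilde\theta(k).$$

By A1 and A2 these are square integrable martingale differences. The two terms are uncorrelated, so $E\xi(k)\xi^T(k)\ge\sigma^2G$.

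Take a unit eigenvector of $G$ with eigenvalue $\lambda$. Let $x$ and $\bar\xi$ be the vectors of components along it of $\tilde\theta(0),\dots,\tilde\theta(N-1)$ and of $\xi(1),\dots,\xi(N)$. Equation (2) reads $x=x_0\mathbf 1+K(\bar\xi-\lambda x)$, so

$$x=x_0(I+\lambda K)^{-1}\mathbf 1+\lambda^{-1}T_\lambda\bar\xi,\qquad T_\lambda=I-(I+\lambda K)^{-1}.$$

The entries of $\bar\xi$ are centred and uncorrelated, with variances at least $\sigma^2\lambda$. The contribution of this eigenvector to $R_N$ is thus

$$\sigma^{-2}\lambda E|x|^2\ge\sigma^{-2}\lambda x_0^2J_N(\lambda)+\|T_\lambda\|_F^2. \tag{7}$$

Apply Theorem 1 with $Q=K$ and $\Psi=\mathbf 1$, and sum over an orthonormal basis of eigenvectors.

For 2°, put $Q(k,j)=\psi_0^T(k+1)K(k,j)\psi_0(j+1)$ for $j<k$. Since $\eta(j+1)=\psi(j+1)(e(j+1)-z(j))$, we have, in vector form, $z=\sqrt\lambda\,\Psi\tilde\theta(0)+\lambda Q(e-z)$. Hence

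$$z=\sqrt\lambda\,(I+\lambda Q)^{-1}\Psi\tilde\theta(0)+\big(I-(I+\lambda Q)^{-1}\big)e.$$

The assumption on the noise-free case is the hypothesis of Theorem 1. Also $E|z|^2\ge\sigma^2\|I-(I+\lambda Q)^{-1}\|_F^2$, and the claim follows. ■

The first term in (7) explains admissibility. If a filter is not admissible and $x_0\ne0$, then the maximum of $R_N$ over the systems with input $\pm\sqrt\lambda$, $\lambda\in[m,M]$, exceeds a positive power of $N$ for infinitely many $N$.

### 3.3. Filters attaining the bound

Let $A$ be a square matrix, $B$ and $w$ columns and $C$ a row, with $Aw=0$ and $Cw=1$. Consider

$$X(k+1)=X(k)+\tau(k)\big(AX(k)+B\eta^T(k+1)\big),\qquad \theta^T(k)=CX(k),\qquad X(0)=w\theta^T(0). \tag{8}$$

This algorithm has the form (2), and it includes $(*)$ and $(**)$. Put

$$A_\lambda=A-\lambda BC,\qquad g_\lambda(t)=\lambda Ce^{tA_\lambda}B,\qquad F(\lambda)=\int_0^\infty g_\lambda^2(t)e^t\,dt.$$

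Let $L(p)=C(pI-A)^{-1}B$. If the eigenvalues of $A_\lambda$ have real parts below $-1/2$, Parseval's identity gives

$$F(\lambda)=\frac1{2\pi}\int_{-\infty}^\infty\left|\frac{\lambda L(i\omega-1/2)}{1+\lambda L(i\omega-1/2)}\right|^2d\omega. \tag{9}$$

The following lemma is of a standard type, see [1]. Its proof is included in the Appendix.

LEMMA 3. *Let $\tau(k)=1/(k+1)$, and let the eigenvalues of $A_\lambda$ have real parts below $-1/2$ for all $\lambda\in[m,M]$. Then $J_N^*$ is bounded. Under* A1 *and* A3, *$R_N/\log N\to\sum_iF(\lambda_i)$.*

THEOREM 3. 1° *For every $\lambda_0\in[m,M]$ and $\varepsilon>0$ there is an algorithm* (8) *satisfying the hypotheses of Lemma 3 with*

$$F(\lambda_0)\le\Gamma(\lambda_0/m)+\varepsilon.$$

2° *Let $\kappa=M/m$, and consider the algorithm with $d(0)=0$ and*

$$\theta(k+1)=\theta(k)+\frac{\beta\eta(k+1)+\beta'd(k)}{m(k+1)},\qquad d(k+1)=d(k)+\gamma\,\frac{\eta(k+1)-d(k)}{k+1}. \tag{10}$$

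*With $\gamma=1$, $\beta=\kappa^{-1/2}$ and $\beta'=(1-\beta)/2$, it satisfies the hypotheses of Lemma 3, and $F\le\sqrt\kappa$ on $[m,M]$. Another choice of the coefficients satisfies them with $F\le\frac12\sqrt\kappa+O(\kappa^{1/4})$ on $[m,M]$.*

Part 1°, applied to the system with input $\pm\sqrt{\lambda_0}$ and bounded noise, shows that the constant in (4) is exact. Algorithm (10) is a decreasing-gain form of quasi-hyperbolic momentum [7].

Proof of Theorem 3. For 1°, put $\kappa=\lambda_0/m$ and $a=\kappa/(\kappa-1)\in(1,\infty]$. If $\kappa>2$, take $\Phi$ from (5). If $\kappa\le2$, take $\Phi(s)=2/(s+1)$. In both cases the real values of $\Phi$ on $\mathbb H$ lie in $(0,a)$, and $\frac1{4\pi}\int|\Phi(i\omega)|^2d\omega=\Gamma(\kappa)$.

Let $\Phi_\delta(s)=\Phi((s+\delta)/(1+\delta))$, where $\delta>0$. Then $\Phi_\delta(1)=1$. The image of $\overline{\mathbb H}\cup\{\infty\}$ under $\Phi_\delta$ is compact and meets the real axis only in $[0,a)$. It thus has positive distance from the closed set

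$$S=\{\lambda_0/(\lambda_0-\lambda):\ \lambda\in[m,M],\ \lambda\ne\lambda_0\}\subset(-\infty,0)\cup[a,\infty).$$

By dominated convergence, $\int|\Phi_\delta(i\omega)|^2d\omega\to\int|\Phi(i\omega)|^2d\omega$ as $\delta\to0$.

As a function of $(1-s)/(1+s)$, the product $(s+1)\Phi_\delta(s)$ is analytic in the unit disc and continuous on its closure. The Fejér means of its Taylor series converge uniformly, have real coefficients, and keep the value at $s=1$. Dividing one of them by $s+1$, with $\delta$ small, gives a real strictly proper rational function $\Phi_*$ whose only pole is $-1$ and for which

$$\Phi_*(1)=1,\qquad \Phi_*(\overline{\mathbb H})\cap S=\emptyset,\qquad \frac1{4\pi}\int|\Phi_*(i\omega)|^2d\omega\le\Gamma(\kappa)+\varepsilon.$$

Write $\Phi_*(2p+1)=P_1(p)/P_2(p)$ in lowest terms, with $P_2$ a power of $p+1$. Let $(A,B,C)$ be a minimal realization of

$$L=\frac{P_1}{\lambda_0(P_2-P_1)}.$$

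The characteristic polynomial $P_2-P_1$ of $A$ vanishes at $0$. So $A$ has a null vector $w$, and by observability we can normalize it to $Cw=1$. The characteristic polynomial of $A_\lambda$ is

$$P_2(p)\big(1-(1-\lambda/\lambda_0)\Phi_*(2p+1)\big).$$

For $\lambda\in[m,M]$ it has no zero with $\operatorname{Re}p\ge-1/2$, because $\Phi_*$ avoids $S$. Finally $\lambda_0L/(1+\lambda_0L)=\Phi_*(2p+1)$, and (9) gives 1°.

For 2°, algorithm (10) has the form (8) with $mL(p)=\big(\beta+\beta'\gamma/(p+\gamma)\big)/p$. Put

$$x=\lambda/m,\qquad c_0=(2\gamma-1)/4,\qquad c_1=\beta(\gamma-1/2)+\beta'\gamma.$$

At $p=s-1/2$,

$$\frac{\lambda L}{1+\lambda L}=\frac{x(\beta s+c_1)}{s^2+(x\beta+\gamma-1)s+xc_1-c_0},$$

and the denominator is $\det(pI-A_\lambda)$. The eigenvalue condition is therefore $x\beta+\gamma>1$ and $xc_1>c_0$. When it holds, (9) gives

$$F(\lambda)=\frac{1}{2(x\beta+\gamma-1)}\left(x^2\beta^2+\frac{x^2c_1^2}{xc_1-c_0}\right). \tag{11}$$

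The first choice has $c_0=1/4$ and $c_1=1/2$, so for $1\le x\le\kappa$,

$$F(\lambda)=\frac{x\beta}2+\frac{x}{2\beta(2x-1)}\le\sqrt\kappa.$$

For the second choice take $\beta=1/(2\sqrt\kappa)$, $\delta=\sqrt\beta$, $\gamma=1+\delta$, and $\beta'$ such that $c_1=(1+\delta)c_0$. For $x\ge1$ we have $x^2c_1^2/(xc_1-c_0)\le c_1(x+1/\delta)$ and $x\beta+\delta=\beta(x+1/\delta)$. Hence

$$F(\lambda)\le\frac{\kappa\beta}2+\frac{c_1}{2\beta}=\frac{1+(1+\delta)(1+2\delta)}4\sqrt\kappa=\frac{\sqrt\kappa}2+O(\kappa^{1/4}).\qquad■$$

## 4. Comparison with algorithms $(*)$ and $(**)$

Let $\Gamma_0(\kappa)$ be the infimum of $x^2/(4(x-1))$ over $x>\kappa$. It equals $1$ for $1\le\kappa\le2$ and $\kappa^2/(4(\kappa-1))$ for $\kappa\ge2$.

Algorithm $(*)$ with $\tau(k)=c/(k+1)$, $c>1/(2m)$, satisfies Lemma 3 with

$$F(\lambda)=\frac{x^2}{4(x-1)},\qquad x=2c\lambda. \tag{12}$$

It can thus approach $\Gamma_0(\lambda/m)$ at any prescribed $\lambda$. Neither other stepsizes satisfying (1) nor the filter in $(**)$ can do better.

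THEOREM 4. *Assume* A1 *and* A2. *If algorithm $(*)$ or $(**)$, with any $\alpha>0$ and any stepsizes satisfying* (1), *is admissible, then*

$$\liminf_{N\to\infty}\frac{R_N}{\log N}\ge\sum_{i=1}^q\Gamma_0(\lambda_i/m).$$

Proof of Theorem 4. By (7) it suffices to show that $\liminf\|T_\lambda\|_F^2/\log N\ge\Gamma_0(\lambda/m)$ for $\lambda\in[m,M]$. In the notation of (8), algorithm $(*)$ has $A_\lambda=-\lambda$ and $B=C=w=1$. Algorithm $(**)$ has

$$A_\lambda=\begin{bmatrix}0&1\\-\alpha\lambda&-\alpha\end{bmatrix},\qquad B=(0,\alpha)^T,\qquad C=w^T=(1,0).$$

Let $t_k=\sum_{j<k}\tau(j)$. Pass to a subsequence that realizes the lower limit and along which $t_N/\log N\to c\in[0,\infty]$.

We use two consequences of (1). First, $\tau(N)\le t_N/N$, so $1/\tau(N)\ge N^{1-o(1)}$ if $c<\infty$. Second, $\tau(k)/\tau(k+1)\le1+\mathrm{const}\cdot\tau(k)$, so $\tau(k)$ changes by a bounded factor while $t_k$ changes by a bounded amount.

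*The transient.* Suppose $c<\infty$. For all but countably many $\mu\in[m,M]$, the eigenvalues $p$ of $A_\mu$ are simple and satisfy $1+\tau(j)p\ne0$ for all $j$. Fix such a $\mu$, and let $-\nu(\mu)$ be the largest real part of these eigenvalues. The vector $w$ has a nonzero component along each eigenvector. Therefore $x(k)=\prod_{j<k}(I+\tau(j)A_\mu)w$ satisfies

$$\log|x(k)|=-(\nu(\mu)+o(1))t_k.$$

For $t_N-1\le t_k<t_N$ we have $x(k)=(e^{(t_k-t_N)A_\mu}+o(1))x(N)$. As $(C,A_\mu)$ is observable, the sum of $\tau(k)(Cx(k))^2$ over these $k$ is at least $\mathrm{const}\cdot|x(N)|^2$. Hence

$$J_N(\mu)=\sum_{k<N}(Cx(k))^2\ge\mathrm{const}\cdot|x(N)|^2/\tau(N)\ge N^{1-2c\nu(\mu)-o(1)}.$$

Admissibility gives $c\nu(\mu)\ge1/2$. Letting $\mu\to m$, we obtain

$$c\,\nu(m)\ge1/2. \tag{13}$$

*The noise.* For $j<k$,

$$T_\lambda(k,j)=\lambda\tau(j)\,C\prod_{j<i<k}(I+\tau(i)A_\lambda)\,B=\tau(j)\big(g_\lambda(t_k-t_j)+o(1)\big)$$

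as $j\to\infty$, uniformly for bounded $t_k-t_j$. Put $\bar\tau(t)=\tau(k)$ on $[t_k,t_{k+1})$, and fix $0<\varepsilon<H$. For a sufficiently large fixed $t_*$ and all large $N$,

$$\|T_\lambda\|_F^2\ge\int_\varepsilon^H\big(g_\lambda^2(s)-\varepsilon\big)_+\int_{t_*}^{t_N-H}\frac{\bar\tau(t)}{\bar\tau(t+s)}\,dt\,ds.$$

The ratio is at least $1$, so the lower limit is infinite if $c=\infty$.

If $c<\infty$, then $c>0$ by (13). The integral over $t$ of the logarithm of the ratio telescopes to $s\log(1/\tau(N))+O(1)$. By Jensen's inequality, the inner integral is at least $(ce^{s/c}-o(1))\log N$, uniformly in $s$. Letting $\varepsilon\to0$ and $H\to\infty$, we find that the lower limit is at least

$$c\int_0^\infty g_\lambda^2(s)e^{s/c}\,ds.$$

This is $F(\lambda)$ for the triple $(cA,cB,C)$. We may assume that it is finite. The transfer function has a constant numerator, so finiteness means $c\nu(\lambda)>1/2$.

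For $(*)$ the value is (12), and (13) gives $x\ge\lambda/m$.

For $(**)$ it is (11) with $\beta=0$, $\gamma=\alpha c$ and $c_1=\gamma cm$. Finiteness gives $\gamma>1$, and (13) gives $c_1\ge c_0$. Put $x'=\lambda c_1/(mc_0)$, so that $x'\ge\lambda/m$ and $x'>1$. Then

$$F(\lambda)=\frac{2\gamma-1}{2\gamma-2}\cdot\frac{x'^2}{4(x'-1)}>\Gamma_0(\lambda/m).\qquad■$$

The table gives rounded values of the two constants.

| $\kappa=\lambda/m$ | 2 | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|---|
| algorithms $(*)$ and $(**)$: $\Gamma_0(\kappa)$ | 1 | 2.78 | 25.3 | 250 | 2500 |
| all linear filters: $\Gamma(\kappa)$ | 1 | 1.47 | 4.25 | 13.3 | 42.2 |

Theorem 4 does not conflict with the simulations in [4], which concern a finite transient with constant stepsizes and autoregressive data.

## 5. Conclusions

For bounded signals with constant conditional covariance, $\Gamma(\lambda/m)$ is the exact infimum, over admissible filters, of the coefficient of $\log N$ that an eigenvalue $\lambda$ contributes to $R_N$. Under (1), algorithm $(**)$ cannot improve on the best constant of $(*)$. Adding a small unfiltered term, as in (10), lowers the worst-case order from $\kappa$ to $\sqrt\kappa$, where $\kappa=M/m$. Its coefficients depend only on $m$ and $M$.

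A filter that nearly attains $\Gamma$ at one eigenvalue need not do so at the others. For large $\kappa$, our results place the best worst-case constant over $[m,M]$ between $(0.4214\ldots+o(1))\sqrt\kappa$ and $(0.5+o(1))\sqrt\kappa$. We have not determined it exactly, and we have not proved the lower bound for systems with an autoregressive part.

Two features of (2) are essential: the coefficients do not depend on the data, and the error is measured where the gradient is evaluated. Adaptive gains [6], or averaging outside the feedback loop [9], can recover full asymptotic efficiency.

## Appendix

**The parametrization (3).** Let $I_0=\int_r^\infty h(\omega)\,d\omega/\omega$. The substitution $\omega=\cot t$ gives

$$I_0=\frac{v-\sin v}{2\sin^2(v/2)},\qquad I_1=\frac{\sin v-v\cos v}{4\sin^2(v/2)}.$$

The first equation of (3) therefore says that $I_0/I_1=\kappa/(\kappa-1)$.

This ratio is the mean of the decreasing function $1+\omega^{-2}$ with respect to the weight $(\omega^2-r^2)_+/(\omega^2+1)^2$. Increasing $r$ multiplies the weight by a nonconstant nondecreasing function of $\omega$, so the mean decreases strictly. Its limits are $2$ as $r\to0$ and $1$ as $r\to\infty$. Each $\kappa>2$ thus corresponds to exactly one $v$.

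Since $h(\omega)=(1+r^2)\omega/(\omega^2+1)-r^2/\omega$, we have $\int_r^\infty h^2d\omega=(1+r^2)I_1-r^2I_0$. Substituting the values of $I_0$ and $I_1$ gives

$$\frac{b^2}\pi\int_r^\infty h^2(\omega)\,d\omega=\Gamma(\kappa). \tag{14}$$

**Proof of Lemma 1.** Partial fractions in (5) give

$$\Phi(s)=\frac{D(s)-D(1)}{I_1(s^2-1)},\qquad D(s)=\frac{s^2+r^2}{s}\arctan\frac sr .$$

For $s\in\mathbb H$ with $|s|>r$ we have $\arctan(s/r)=\pi/2-\arctan(r/s)$. These formulas give 1° and the second part of 3°. They also show that $\Phi'$ has only logarithmic singularities at $\pm ir$, and that $\Phi'(s)=O(|s|^{-2})$ at infinity. For $|\omega|\le r$, formula (5) gives $\Phi(i\omega)\ge\Phi(0)=I_0/I_1=a$.

By (5), $\Phi$ decreases from $a$ to $0$ on $(0,\infty)$ and commutes with conjugation. It has positive imaginary part in the quadrant $\mathbb H_-=\{s\in\mathbb H:\operatorname{Im}s<0\}$. For 2° it remains to prove injectivity on $\mathbb H_-$, and we use the Noshiro–Warschawski argument.

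The variable $z=-s^2$ ranges over the upper half-plane, and

$$\Phi=\frac1{2I_1}\int_{r^2}^\infty\frac{\chi(x)}{x-z}\,dx,\qquad \chi(x)=h(\sqrt x).$$

The function $\chi$ vanishes at both ends. Its derivative has the sign of $-x^2+(1+3r^2)x+r^2$, so it changes sign once, from positive to negative, at some $x_0$. Integrating by parts and using $\int\chi'\,dx=0$, we get

$$(z-x_0)\frac{d\Phi}{dz}=\frac1{2I_1}\int_{r^2}^\infty\frac{(x-x_0)\chi'(x)}{x-z}\,dx.$$

The right side has negative imaginary part. The left side is the derivative of $\Phi$ with respect to $\log(z-x_0)$, a variable that ranges over a convex strip. Integration along segments shows that all difference quotients in this variable are nonzero. This proves 2°.

Cauchy's theorem gives $\int\Phi^2(i\omega)\,d\omega=0$. Hence

$$\int|\Phi(i\omega)|^2d\omega=2\int(\operatorname{Im}\Phi(i\omega))^2d\omega=4b^2\int_r^\infty h^2d\omega.$$

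Integrating the derivative of $\omega h^2(\omega)$ over $(r,\infty)$ gives

$$\int_r^\infty h^2d\omega=4(1+r^2)\int_r^\infty\frac{\omega^2-r^2}{(\omega^2+1)^3}\,d\omega=-2I_1(1+r^2)\Phi'(1).$$

Together with (14), these two identities prove 4°. ■

**Proof of Lemma 2.** For $\kappa\le2$, apply the mean value inequality on discs centred at $1$ with radii tending to $1$.

Let $\kappa>2$ and $\Omega=\Phi(\mathbb H)$. We shall construct a function $W$, show that it is nonnegative, and use it in Green's formula.

*Construction.* Write $\Phi(s)=x+iy$, and define

$$Z(s)=\frac{b(s^2+r^2)}{s(s^2-1)},\qquad W(s)=\frac{y^2}2+\operatorname{Re}\int_0^sZ(t)\Phi'(t)\,dt.$$

The integrand is analytic at $0$, because $\Phi$ is even there. It is integrable at $\pm ir$ and is $O(|t|^{-3})$ at infinity. Its only pole in $\mathbb H$ is at $1$, with the real residue $-\Gamma(\kappa)/2$, by Lemma 1.

Thus $W$ is single-valued and symmetric under conjugation. It is continuous on $\overline{\mathbb H}\cup\{\infty\}$ except at $1$. With $\delta_1$ the unit mass at $1$,

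$$\Delta W=|\Phi'|^2-\pi\Gamma(\kappa)\,\delta_1\quad\text{in }\mathbb H. \tag{15}$$

Its differential is

$$dW=\operatorname{Re}Z\,dx+(y-\operatorname{Im}Z)\,dy.$$

On the imaginary axis $Z(i\omega)=-ibh(\omega)$. For $|\omega|>r$, both coefficients of $dW$ vanish, by 3°. Along the segment $|\omega|<r$ we have $\operatorname{Re}Z=0$ and $dy=0$. So $W=0$ on the whole axis and at infinity, and $\nabla W=0$ at $i\omega$ for $|\omega|>r$.

*Positivity.* By 2° we may also regard $W$ as a function on $\Omega$. Its derivative with respect to the polar angle about the point $1$ is

$$V=(x-1)(y-\operatorname{Im}Z)-y\operatorname{Re}Z=\operatorname{Im}\Big(\tfrac12(\Phi-1)^2-(\Phi-1)Z\Big).$$

This function is harmonic in $\mathbb H_-$. It is continuous on the closure, including infinity, except at $0$; the pole at $1$ cancels. On the boundary:

- $V=0$ on $(0,\infty)$, at infinity, and at $i\omega$ for $\omega\le-r$.
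- $V=(x-1)bh(\omega)>0$ at $i\omega$ for $-r<\omega<0$.
- Near $0$ we have $V=(a-1)br^2\operatorname{Im}(1/s)+O(|s|)$, where $\operatorname{Im}(1/s)>0$ in $\mathbb H_-$.

The minimum principle gives $V\ge0$ in $\mathbb H_-$.

Start at any point of $\Phi(\mathbb H_-)=\Omega\cap\{y>0\}$, and move clockwise along a circle centred at $1$ until this set is first left. Along the way $W$ does not increase. The exit point lies either on $\partial\Omega$, where $W$ tends to $0$, or in the interval $(1,a)=\Phi((0,1))$. On that interval $W>0$, since $W(0)=0$ and $Z\Phi'>0$ on $(0,1)$. Hence $W\ge0$ on $\mathbb H_-$. By symmetry and continuity, $W\ge0$ on $\mathbb H\setminus\{1\}$.

*Green's formula.* Suppose first that $U$ is smooth and subharmonic near $\overline\Omega$, and vanishes near the segment $\Phi(i[-r,r])\subset[a,\infty)$. Apply Green's formula to $W$ and $U\circ\Phi$ in large half-discs.

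There are no boundary terms on the imaginary axis: $U\circ\Phi$ vanishes near $i[-r,r]$, and $W$ and $\nabla W$ vanish on the rest. The terms on the semicircle tend to $0$, since both functions are bounded there and their gradients are $O(|s|^{-2})$. By (15) and the injectivity of $\Phi$,

$$0\le\int_{\mathbb H}W\,\Delta(U\circ\Phi)\,dA=\int_\Omega U\,dA-\pi\Gamma(\kappa)U(1).$$

For a general $U$, note that $\overline\Omega$ contains no negative number, by 2° and 3°. For $\varepsilon>0$, the function $U(\cdot+\varepsilon)$ is therefore subharmonic near $\overline\Omega$, and it vanishes near $[a,\infty)$. Mollify it with a radial kernel of small support and apply the last inequality. This gives $\int_{\mathbb C}U\,dA\ge\pi\Gamma(\kappa)U(1+\varepsilon)$. Let $\varepsilon\to0$. ■

**Proof of Lemma 3.** By compactness there are $\delta>0$ and positive definite matrices $H_\lambda$, continuous in $\lambda\in[m,M]$, such that

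$$A_\lambda^TH_\lambda+H_\lambda A_\lambda\le-(1+2\delta)H_\lambda.$$

Hence $\|\prod_{j=1}^k(I+A_\lambda/j)\|^2=O(k^{-1-\delta})$ uniformly in $\lambda$, and $J_N^*$ is bounded.

Let $x(k)$ be the column obtained by stacking the rows of $X(k)-w\hat\theta^T$. Then $\tilde\theta(k)=(C\otimes I)x(k)$ and

$$x(k)=x(k-1)+k^{-1}\big[(\bar A+D_k)x(k-1)+B\otimes\psi(k)e(k)\big],$$

where $\bar A=A\otimes I-BC\otimes G$ and $D_k=-BC\otimes(\psi(k)\psi^T(k)-G)$. In an eigenbasis of $G$, the matrix $\bar A$ splits into the blocks $A_{\lambda_i}$. Let $H$ be the matrix with the corresponding blocks $H_{\lambda_i}$.

By A3, the matrices $\Pi_k=\sum_{j>k}E\{D_j\mid\mathcal F_k\}$ are uniformly bounded, and $\Delta_k=D_k+\Pi_k-\Pi_{k-1}$ are bounded martingale differences. For large $k$, the vectors $z(k)=(I+\Pi_k/k)x(k)$ satisfy

$$z(k)=(I+\bar A/k)z(k-1)+k^{-1}\big[\Delta_kz(k-1)+B\otimes\psi(k)e(k)\big]+O\big(k^{-2}(1+|z(k-1)|)\big),$$

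with a deterministic constant in the last term. The bracket has conditional mean zero. Thus $P_k=Ez(k)z^T(k)$ satisfies

$$P_k=(I+\bar A/k)P_{k-1}(I+\bar A/k)^T+k^{-2}\big[\Sigma+o(1)+O(E|z(k-1)|+E|z(k-1)|^2)\big],$$

where $\Sigma=\sigma^2BB^T\otimes G$. For large $k$ it follows that

$$\operatorname{tr}HP_k\le\big(1-(1+\delta)/k\big)\operatorname{tr}HP_{k-1}+O(k^{-2}),$$

so $P_k=O(1/k)$. Then $S_k=kP_k$ satisfies

$$S_k=S_{k-1}+k^{-1}\big[(\bar A+I/2)S_{k-1}+S_{k-1}(\bar A+I/2)^T+\Sigma+o(1)\big].$$

The eigenvalues of $\bar A+I/2$ have negative real parts, so

$$S_k\to\int_0^\infty e^te^{t\bar A}\Sigma e^{t\bar A^T}dt.$$

The matrices $kEx(k)x^T(k)$ have the same limit. In the eigenbasis of $G$ this gives $kE\{\tilde\theta^T(k)G\tilde\theta(k)\}\to\sigma^2\sum_iF(\lambda_i)$. Summation over $k<N$ proves the lemma. ■
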